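\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\Sw}{\mathcal{S}_w}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\by}{\boldsymbol y}
\newcommand{\bv}{\boldsymbol v}
\newcommand{\bw}{\boldsymbol w}
\newcommand{\bt}{\boldsymbol t}
\newcommand{\ba}{\boldsymbol a}
\newcommand{\be}{\boldsymbol e}
\newcommand{\one}{\mathbf 1}
\newcommand{\tpsi}{\tilde{\psi}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\title[Approximating the weakly efficient solution set]{A short convergence proof for approximations of the weakly efficient solution set of vector rational optimization problems}
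\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper, we give a short and self-contained proof that the semidefinite scheme of Guo and Jiao for vector rational optimization converges. We write down an explicit feasible point of their programs: up to a small constant, it is a Bernstein polynomial of the partial maximum of a penalized objective. One identity certifies this point for both the dense and the sparse program. The proof uses no Positivstellensatz, no duality and no approximation theorem for semicontinuous functions. By a separate argument, we show that the measure-zero hypothesis in their volume estimate always holds.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:1}

Vector optimization asks for the feasible points at which several objectives cannot all be improved together. We consider the problem
\begin{equation}\label{VP}
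{\rm Min}_{\R^m_+}\ \bigl\{(f_1(\bx),\ldots,f_m(\bx)) \colon \bx\in\Omega\bigr\}, \tag{VROP}
\end{equation}
where $f_i=p_i/q_i$, $\Omega=\{\bx\in\R^n\colon g_1(\bx)\ge0,\ldots,g_r(\bx)\ge0\}$, and the $p_i,q_i,g_j$ are real polynomials. For $\delta\ge0$, a point $\bx\in\Omega$ is \emph{weakly $\delta$-efficient} if no $\by\in\Omega$ satisfies $f_i(\by)+\delta<f_i(\bx)$ for all $i$. These points form the set $\Sw^\delta$, and $\Sw^0$ is the weakly efficient solution set. We keep the standing assumptions of \cite{GJ}:
\begin{itemize}
\item[({\bf A1})] $\Omega$ is compact and not empty;
\item[({\bf A2})] every $q_i$ is positive on $\Omega$.
\end{itemize}
As in \cite{GJ}, the variables are scaled so that $\Omega\subset\Delta:=[-1,1]^n$.

Guo and Jiao \cite{GJ} approximate $\Sw^\delta$ from inside by sets $\cA(\delta,k)=\{\bx\in\Omega\colon\psi_k(\bx)\le\delta\}$, where the polynomial $\psi_k$ is obtained from a semidefinite programming (SDP) problem of order $k$. Their main theorem \cite[Theorem~4.2]{GJ} says that $\psi_k$ converges from above, in $L_1(\Delta)$, to an extension $\tpsi$ of the achievement function $\psi$ of \eqref{VP}. It follows that $\vol(\Sw^\delta\setminus\cA(\delta,k))\to0$ whenever the level set $\{\psi=\delta\}$ is null \cite[Theorem~4.1]{GJ}. A sparse variant converges as well \cite[Theorem~4.3]{GJ}.

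The known proofs have two stages. First, Lasserre's results on parametric optimization \cite{Las10,Las15} provide a good polynomial majorant of $\tpsi$. Then Putinar's Positivstellensatz \cite{Put}, or its sparse version, provides a certificate for that majorant. The elementary proofs of these Positivstellens\"atze \cite{Sch,GNS,Ave} have two stages of their own: a polynomial penalty removes the constraints, and a representation theorem on a simple set is applied.

Our aim is to show that approximation and certification can be done in a single construction. Maximizing the penalized objective over the auxiliary variables already gives Lipschitz functions that decrease to $\tpsi$. The Bernstein polynomials of these functions, raised by a small constant, then come with their own certificates. The penalty is that of Grimm, Netzer and Schweighofer \cite{GNS}, and the facts about Bernstein polynomials are classical. We prove all of them, and the only quoted result in the proof of the main theorem (Theorem~\ref{th:main}) is the monotone convergence theorem.

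The paper is arranged as follows. Section~\ref{sec:2} recalls Bernstein polynomials, and Section~\ref{sec:3} describes $\Sw^\delta$ through the achievement function. Section~\ref{sec:4} contains the proof, a comparison with earlier proofs, and two complements on the hypotheses. Section~\ref{sec:5} concludes.

\section{Preliminaries}\label{sec:2}

We write $\|\cdot\|$ for the Euclidean norm, $\vol$ for Lebesgue measure, and $\lambda=2^{-n}\vol$ for the uniform probability measure on $\Delta$. The cone of sums of squares of polynomials in $\bv=(v_1,\ldots,v_d)$ is $\Sigma^2[\bv]$. For $R>0$, put
\[
h_0:=R^2-\|\bv\|^2,\qquad T:=\Sigma^2[\bv]+\Sigma^2[\bv]\,h_0 .
\]
The convex cone $T$ is closed under multiplication, because $h_0^2$ is a square. The standard identity (cf.\ \cite[proof of Lemma~6]{Ave})
\begin{equation}\label{eq:ball}
2R\,(R\pm v_i)=(R\pm v_i)^2+\sum_{l\ne i}v_l^2+h_0
\end{equation}
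shows that $t_i:=(R+v_i)/(2R)$ and $1-t_i$ lie in $T$. The coordinates $\bt$ identify $[-R,R]^d$ with $[0,1]^d$. For each integer $M\ge2$, the Bernstein basis therefore satisfies
\begin{equation}\label{eq:b}
b_\alpha:=\prod_{i=1}^d\binom{M}{\alpha_i}t_i^{\alpha_i}(1-t_i)^{M-\alpha_i}\in T,\qquad \alpha\in\{0,\ldots,M\}^d .
\end{equation}
We need two classical facts about it (see \cite{Lor,Riv}).

\begin{proposition}\label{prop:bern}
Let $M\to\infty$.
\begin{itemize}
\item[\rm(i)] A polynomial $F\in\R[\bt]$ can be written, for large $M$, as $F=\sum_\alpha c_\alpha b_\alpha$ with $\eta_M:=\max_\alpha|c_\alpha-F(\alpha/M)|\to0$.
\item[\rm(ii)] If $u$ is Lipschitz on $[0,1]^d$, then $\sum_\alpha u(\alpha/M)\,b_\alpha\to u$ uniformly there.
\end{itemize}
\end{proposition}

\begin{proof}
Let $(a)_j=a(a-1)\cdots(a-j+1)$. Since $\binom Ma\frac{(a)_j}{(M)_j}=\binom{M-j}{a-j}$, the binomial theorem gives
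\[
\bt^\beta=\sum_\alpha\Bigl(\prod_{i=1}^d\frac{(\alpha_i)_{\beta_i}}{(M)_{\beta_i}}\Bigr)b_\alpha,\qquad \beta\in\{0,\ldots,M\}^d .
\]
Each factor $\frac{\alpha_i-l}{M-l}$ differs from $\frac{\alpha_i}{M}$ by at most $\frac{l}{M-l}$. This proves (i) for monomials, and hence for all $F$. The cases $\beta_1+\cdots+\beta_d\le2$ give
\[
\sum_\alpha b_\alpha=1,\qquad \sum_\alpha\|\alpha/M-\bt\|^2\,b_\alpha=\frac1M\sum_i t_i(1-t_i).
\]
By the Cauchy--Schwarz inequality, the error in (ii) is thus at most $\mathrm{Lip}(u)\sqrt{d/(4M)}$.
\end{proof}

\section{Characterizing the weakly $\delta$-efficient solution set}\label{sec:3}

This section recalls the setting of \cite{GJ}. The \emph{achievement function} is the continuous function
\[
\psi(\bx):=\max_{\by\in\Omega}\ \min_{1\le i\le m}\,[f_i(\bx)-f_i(\by)],\qquad \bx\in\Omega .
\]
Fix numbers with $f^{\rm lower}\le f_i\le f^{\rm upper}$ on $\Omega$ for all $i$, and let $L:=f^{\rm upper}-f^{\rm lower}$. Let $h_1,\ldots,h_s\in\R[\bx,\by,z]$ be, in this order, the polynomials
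\begin{equation}\label{eq:h}
\begin{gathered}
p_i(\bx)q_i(\by)-p_i(\by)q_i(\bx)-z\,q_i(\bx)q_i(\by)\quad(1\le i\le m),\\
g_j(\by)\quad(1\le j\le r),\qquad 1-y_l^2,\ \ 1-x_l^2\quad(1\le l\le n),\qquad L^2-z^2 .
\end{gathered}
\end{equation}
Put $\K:=\{h_1\ge0,\ldots,h_s\ge0\}\subset\R^{2n+1}$ and, for $\bx\in\Delta$,
\[
\K_{\bx}:=\{(\by,z)\colon(\bx,\by,z)\in\K\},\qquad \tpsi(\bx):=\max\{z\colon(\by,z)\in\K_{\bx}\},
\]
with $\max\emptyset=-\infty$. Thus $\tpsi$ takes values in $[-L,L]\cup\{-\infty\}$.

\begin{proposition}[cf.\ {\cite[Propositions 3.3 and 4.1]{GJ}}]\label{prop:char}
We have $\Sw^\delta=\{\bx\in\Omega\colon\psi(\bx)\le\delta\}$, and $\tpsi=\psi\ge0$ on $\Omega$.
\end{proposition}

\begin{proof}
Let $\bx\in\Omega$. The inequality $\psi(\bx)>\delta$ says that some $\by\in\Omega$ has $f_i(\bx)-f_i(\by)>\delta$ for all $i$, that is, $\bx\notin\Sw^\delta$. By ({\bf A2}), $(\by,z)\in\K_{\bx}$ means that $\by\in\Omega$, $|z|\le L$ and $z\le\min_i[f_i(\bx)-f_i(\by)]$. This minimum lies in $[-L,L]$, so $\tpsi(\bx)=\psi(\bx)$. Taking $\by=\bx$ gives $\psi(\bx)\ge0$.
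\end{proof}

\section{Approximations of the weakly $\delta$-efficient solution set}\label{sec:4}

\subsection{Approximating the achievement function}

We first recall why approximation from above in $L_1$ is what is needed. The argument is that of \cite[Theorem~3]{Las15} and \cite[Theorem~4.1]{GJ}, written as one inequality.

\begin{theorem}\label{th:vol}
Let $\psi_k\in\R[\bx]$ satisfy $\psi_k\ge\psi$ on $\Omega$ and $\int_\Omega(\psi_k-\psi)\,d\bx\to0$. For $\delta>0$, put $\cA(\delta,k):=\{\bx\in\Omega\colon\psi_k(\bx)\le\delta\}$. Then $\cA(\delta,k)\subset\Sw^\delta$ and
\begin{equation}\label{eq:vol}
\limsup_{k\to\infty}\vol\bigl(\Sw^\delta\setminus\cA(\delta,k)\bigr)\le\vol\{\bx\in\Omega\colon\psi(\bx)=\delta\}.
\end{equation}
\end{theorem}

\begin{proof}
The inclusion follows from Proposition~\ref{prop:char}. Let $\tau>0$. At a point of $\Sw^\delta\setminus\cA(\delta,k)$, either $\delta-\tau<\psi\le\delta$ or $\psi_k-\psi>\tau$. Hence
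\[
\vol\bigl(\Sw^\delta\setminus\cA(\delta,k)\bigr)\le\vol\{\bx\in\Omega\colon\delta-\tau<\psi(\bx)\le\delta\}+\frac1\tau\int_\Omega(\psi_k-\psi)\,d\bx .
\]
Let $k\to\infty$, and then $\tau\downarrow0$.
\end{proof}

We now construct the approximations. Write $\bw=(\by,z)$, and use Section~\ref{sec:2} with
\[
\bv=(\bx,\bw),\qquad d=2n+1,\qquad R=\sqrt{2n+L^2}.
\]
Then $h_0$ is the sum of the last $2n+1$ polynomials in \eqref{eq:h}. In particular, $\K\subset[-R,R]^d$. Also $\Delta\subset[-R,R]^n$. Choose $\kappa>0$ such that $\kappa h_j\le1$ on $[-R,R]^d$ for all $j$. For $N\ge1$ and $\bx\in[-R,R]^n$, set
\[
F_N:=z+\sum_{j=1}^s\kappa h_j\,(1-\kappa h_j)^{2N},\qquad u_N(\bx):=\max_{\bw\in[-R,R]^{n+1}}F_N(\bx,\bw).
\]
Each $u_N$ is Lipschitz, as a maximum of functions with a common Lipschitz constant.

\begin{proposition}\label{prop:pen}
We have $u_N\downarrow\tpsi$ on $\Delta$, and hence $\int_\Delta u_N\,d\lambda\downarrow\int_\Delta\tpsi\,d\lambda$.
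\end{proposition}

\begin{proof}
The sequence $\tau(1-\tau)^{2N}$ decreases to $0$ if $0\le\tau\le1$, and to $-\infty$ if $\tau<0$. So, on $[-R,R]^d$, the sequence $F_N$ decreases to $z$ on $\K$ and to $-\infty$ off $\K$. Fix $\bx\in\Delta$. Then $u_N(\bx)$ is nonincreasing and at least $\tpsi(\bx)$. For a real $a>\tpsi(\bx)$, the nested compact sets $\{\bw\in[-R,R]^{n+1}\colon F_N(\bx,\bw)\ge a\}$ have empty intersection. One of them is therefore empty, which means $u_N(\bx)<a$. The last assertion is monotone convergence.
\end{proof}

\begin{proposition}\label{prop:cert}
Fix $N$. For large $M$ there are polynomials $\phi_M\in\R[\bx]$ such that $\phi_M-F_N\in T$, and $\phi_M\to u_N$ uniformly on $\Delta$ as $M\to\infty$.
\end{proposition}

\begin{proof}
Regard $F_N$ and $u_N$ as functions of $\bt\in[0,1]^d$, so that $F_N\le u_N$. Write $F_N=\sum_\alpha c_\alpha b_\alpha$ as in Proposition~\ref{prop:bern}(i), and define
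\begin{equation}\label{eq:phi}
\phi_M:=\eta_M+\sum_\alpha u_N(\alpha/M)\,b_\alpha .
\end{equation}
The number $u_N(\alpha/M)$ depends only on $\alpha_1,\ldots,\alpha_n$. Summing over the other indices first shows that $\phi_M$ involves only $\bx$. By Proposition~\ref{prop:bern}, $\phi_M\to u_N$ uniformly. Finally, $c_\alpha\le F_N(\alpha/M)+\eta_M\le u_N(\alpha/M)+\eta_M$, so \eqref{eq:b} gives
\[
\phi_M-F_N=\sum_\alpha\bigl(u_N(\alpha/M)+\eta_M-c_\alpha\bigr)\,b_\alpha\in T. \qedhere
\]
\end{proof}

\subsection{Convergence of the semidefinite programs}

For $2k\ge\max_j\deg h_j$, the SDP problem of \cite{GJ} is
\begin{equation}\label{sdp}
\left\{
\begin{aligned}
\inf\quad&\int_\Delta\phi\,d\lambda\\
\text{s.t.}\quad&\phi(\bx)-z=\sigma+\sum_{j=1}^s\sigma_jh_j,\quad \phi\in\R[\bx],\quad \sigma,\sigma_j\in\Sigma^2[\bv],\\
&\deg\phi,\ \deg\sigma,\ \deg(\sigma_jh_j)\le2k .
\end{aligned}\right.\tag{P$_k$}
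\end{equation}
Its sparse version (SP$_k$) differs in two ways. It admits one more term $\sigma_0h_0$ of degree at most $2k$, with $\sigma_0\in\Sigma^2[\bv]$. It also requires the multipliers of $g_j(\by)$ and $1-y_l^2$ to involve only $\by$, those of $1-x_l^2$ only $\bx$, and that of $L^2-z^2$ only $z$. (The four free sums of squares in \cite{GJ} are merged here into $\sigma$. This changes nothing, as one of them may involve all the variables.) We call $\phi$ \emph{feasible} if suitable multipliers exist.

\begin{theorem}[{\cite[Theorems 4.2 and 4.3]{GJ}}]\label{th:main}
Consider either of the hierarchies \eqref{sdp} and {\rm(SP$_k$)}, and let $\rho_k^*$ be its optimal value at order $k$. Then
\[
\lim_{k\to\infty}\rho_k^*=\int_\Delta\tpsi\,d\lambda .
\]
If, for all large $k$, the polynomial $\psi_k$ is feasible at order $k$ and $\int_\Delta\psi_k\,d\lambda\le\rho_k^*+1/k$, then $\psi_k\ge\tpsi$ on $\Delta$ and
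\[
\lim_{k\to\infty}\int_\Delta|\psi_k-\tpsi|\,d\lambda=0 .
\]
In particular, Theorem~\ref{th:vol} applies to these polynomials.
\end{theorem}

\begin{proof}
Put $\rho:=\int_\Delta\tpsi\,d\lambda$. A feasible $\phi$ satisfies $\phi(\bx)\ge z$ on $\K$, that is, $\phi\ge\tpsi$ on $\Delta$. So the nonincreasing sequence $\rho_k^*$ is at least $\rho$. Conversely, Proposition~\ref{prop:cert} gives $\sigma,\sigma_0\in\Sigma^2[\bv]$ with
\begin{equation}\label{eq:cert}
\phi_M-z=\sigma+\sigma_0h_0+\sum_{j=1}^s\kappa\,(1-\kappa h_j)^{2N}\,h_j .
\end{equation}
For $j\ge1$, the multiplier of $h_j$ is a square in the variables of $h_j$. Thus $\phi_M$ is feasible for (SP$_k$) when $k$ is large. It is feasible for \eqref{sdp} too, since $h_0$ is a sum of some of the $h_j$. Therefore $\lim_k\rho_k^*\le\int_\Delta\phi_M\,d\lambda$. Letting $M\to\infty$ and then $N\to\infty$, we get $\lim_k\rho_k^*=\rho$ from Propositions~\ref{prop:cert} and~\ref{prop:pen}.

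If $\rho$ is finite, then $\int_\Delta|\psi_k-\tpsi|\,d\lambda\le\rho_k^*+1/k-\rho\to0$.

If $\rho=-\infty$, no sequence $\psi_k$ as in the statement exists. Indeed, for large $k$ some feasible $\phi$ has $\int_\Delta(\phi+R)\,d\lambda<0$. By \eqref{eq:ball}, $\phi+R=(\phi-z)+(R+z)$ has a representation of the admitted form. So $\phi+\theta(\phi+R)$ is feasible for all $\theta\ge0$, and $\rho_k^*=-\infty$.
\end{proof}

\subsection{Comparisons with existing proofs}

The proof in \cite{GJ} quotes from Lasserre the value of an infinite-dimensional linear program. In \cite[Section~2]{Las10}, this value is computed by measurable selection and duality for measures. Guo and Jiao then apply Putinar's theorem to \eqref{sdp}, and its sparse version to (SP$_k$).

The simplest earlier route we know avoids duality. It combines \cite[Lemma~1 and Theorem~1]{Las15} with an elementary proof of the Positivstellensatz \cite{Sch,GNS,Ave}. Its five steps compare with ours as follows.

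\begin{center}
\small
\begin{tabular}{lll}
\toprule
Step & Earlier route & Here\\
\midrule
Continuous majorants & semicontinuity, Baire's theorem & the penalty $F_N$\\
Removing constraints & penalty and compactness & the same $F_N$\\
Polynomial majorants & Stone--Weierstrass & formula \eqref{eq:phi}\\
Certificate & P\'olya, Handelman or Cassier & the same formula\\
Sparse certificate & sparse Positivstellensatz & read off from \eqref{eq:cert}\\
\bottomrule
\end{tabular}
\end{center}

The earlier route is brief too if all the theorems in the middle column are quoted. The saving is in the complete argument, which is now about as long as an elementary proof of Putinar's theorem alone. Remark~\ref{rk:put} explains why that theorem should be counted as part of the work.

The ingredients have the following origins. The penalty, its monotonicity and the compactness argument appear in \cite[proof of Theorem~4]{GNS}, with variants in \cite{Sch} and \cite[Lemma~7]{Ave}. There they serve to make a given polynomial positive on a larger set. A partial minimum is approximated by a polynomial in \cite[Lemma~3]{GNS}, and the certificate is obtained afterwards from Cassier's theorem. Bernstein expansions are used to certify given positive polynomials in \cite{dKL,BMP}. What we add is the use of the partial maxima $u_N$ as the approximations of $\tpsi$, and the choice \eqref{eq:phi}, which produces the majorant together with its certificate. We make no claim about rates of convergence.

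\begin{remark}\label{rk:put}
Theorem~\ref{th:main} contains Putinar's theorem for the quadratic module $Q\subset\R[\by]$ generated by the $g_j$ and the $1-y_l^2$. To see this, take $m=1$ and a polynomial objective $p$, with minimum $p_*$ on $\Omega$. Take $L$ so large that $L^2-(p(\ba)-p(\by))^2\in Q$ for all $\ba\in\Delta$. This is possible by the elementary fact that $\sum_\beta|P_\beta|(n+1)^{|\beta|}-P\in Q$ for every $P=\sum_\beta P_\beta\by^\beta$ \cite[Lemma~6]{Ave}. Then $\tpsi=p-p_*$ on $\Delta$. Given $\varepsilon>0$, the theorem yields $\phi$ feasible for some \eqref{sdp} and $\ba\in\Delta$ with $\phi(\ba)<p(\ba)-p_*+\varepsilon$. Substituting $\bx=\ba$ and $z=p(\ba)-p(\by)$ in the certificate of $\phi$ gives $\phi(\ba)-p(\ba)+p\in Q$. Hence $p-p_*+\varepsilon\in Q$.
\end{remark}

\subsection{Complements and an example}

Nothing in this subsection is used in the proofs above. We first show that the right-hand side of \eqref{eq:vol}, which is assumed to vanish in \cite{GJ}, always does.

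We use two standard facts. Projections of semialgebraic sets are semialgebraic, and a semialgebraic set of positive volume contains an open ball \cite[Chapter~2]{BCR}. A derivation of a field of characteristic zero extends to every finitely generated field extension \cite[Chapter~VIII, \S5]{Lang}.

\begin{proposition}\label{prop:null}
For every $\delta>0$, the set $\{\bx\in\Omega\colon\psi(\bx)=\delta\}$ has volume zero.
\end{proposition}

\begin{proof}
For each $\bx$ in this set there are $\by\in\Omega$ and a nonempty $I\subset\{1,\ldots,m\}$ with
\begin{equation}\label{eq:act}
f_i(\bx)-f_i(\by)=\delta\quad(i\in I),\qquad f_i(\bx)-f_i(\by)>\delta\quad(i\notin I).
\end{equation}
The points of the level set that admit a given $I$ form a semialgebraic set. If the assertion fails, the level set therefore contains an open ball $U$ on which one fixed $I$ works. Put $f_I=(f_i)_{i\in I}$ and $\one=(1,\ldots,1)\in\R^I$, and let $\partial$ be the derivative in the direction $\one$.

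Let $P$ be a real polynomial on $\R^I$ with $P(f_I)=0$ in the field $\R(\bx)$. By \eqref{eq:act}, the rational function $P(f_I-\delta\one)$ vanishes on $U$, so it is zero. Repeating this with the translates of $P$, we see that $P(f_I+\theta\one)$ vanishes for $\theta=-\delta,-2\delta,\ldots$. Being a polynomial in $\theta$, it vanishes identically, and so $(\partial P)(f_I)=0$.

Consequently, $D(P(f_I)):=(\partial P)(f_I)$, for arbitrary $P$, is a well-defined $\R$-linear derivation of $\R[f_I]$. Extend it to the fraction field and then to $\R(\bx)$, and put $\be:=(Dx_1,\ldots,Dx_n)$. By the chain rule, $\nabla f_i\cdot\be=Df_i=1$ for $i\in I$.

Choose $\bx\in U$ at which $\be$ is defined, and $\by$ as in \eqref{eq:act}. For small $\theta>0$, the point $\bx'=\bx+\theta\be(\bx)$ lies in $U$ and satisfies $f_i(\bx')-f_i(\by)>\delta$ for all $i$. Thus $\psi(\bx')>\delta$, a contradiction.
\end{proof}

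Together with \eqref{eq:vol}, this gives the following.

\begin{corollary}\label{cor:vol}
In Theorem~\ref{th:vol}, $\vol(\Sw^\delta\setminus\cA(\delta,k))\to0$ for every $\delta>0$. In particular, the limit of $\vol(\cA(\delta,k))$ in \cite[Theorem~4.1]{GJ} exists, and
\[
\vol\{\bx\in\Omega\colon\psi(\bx)<\delta\}=\lim_{k\to\infty}\vol(\cA(\delta,k))=\vol(\Sw^\delta).
\]
\end{corollary}

Next we ask when the polynomials $\psi_k$ of Theorem~\ref{th:main} exist. By its proof, they exist exactly when $\int_\Delta\tpsi\,d\lambda$ is finite. As $\K$ is compact, the set $\{\bx\in\Delta\colon\K_{\bx}=\emptyset\}$ is relatively open in $\Delta$. So the integral is finite exactly when no fibre $\K_{\bx}$ is empty. This property is asserted in \cite[proof of Theorem~4.2]{GJ}, but it can fail outside $\Omega$.

\begin{example}
Let $n=m=1$, $f_1(x)=x$, $g_1=x$ and $g_2=\frac12-x$, with $f^{\rm lower}=0$ and $f^{\rm upper}=\frac12$. A point of $\K_x$ satisfies $-\frac12\le z\le x-y\le x$. Hence $\K_x=\emptyset$ for $x<-\frac12$, and $\rho_k^*=-\infty$ for large $k$.
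\end{example}

\begin{remark}\label{rk:fix}
A small change of the constraints removes this difficulty. In \eqref{eq:h}, replace $h_i$ by $zh_i$ for $1\le i\le m$, and add the constraint $z\ge0$. The new fibre over $\bx\in\Delta$ is $(\Omega\times\{0\})\cup\{(\by,z)\in\K_{\bx}\colon z>0\}$. The new value function is $\max\{\tpsi,0\}$, which is bounded and equals $\psi$ on $\Omega$. The proof of Theorem~\ref{th:main} applies unchanged, since it uses only that $1-x_l^2$, $1-y_l^2$ and $L^2-z^2$ are among the constraints. So, under ({\bf A1}) and ({\bf A2}) alone, the modified programs have nearly optimal solutions for large $k$, and these satisfy the conclusion of Corollary~\ref{cor:vol}.
\end{remark}

\section{Conclusions}\label{sec:5}

We have derived the convergence of the dense and sparse hierarchies of Guo and Jiao from the single explicit certificate \eqref{eq:cert}. The argument rests on a monotone penalty and the binomial theorem. Independently, the positive level sets of the achievement function are null. With the constraints of Remark~\ref{rk:fix}, the sets $\cA(\delta,k)$ therefore exhaust $\Sw^\delta$ in volume for every $\delta>0$ and every problem \eqref{VP} satisfying ({\bf A1}) and ({\bf A2}).

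\medskip
\noindent{\small Statement numbers in citations refer to the arXiv versions where these are listed.}

\end{document}
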